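# A SHORT PROOF THAT ONE-STEP LOOKAHEAD ATTAINS THE ORACLE SOURCE ALLOCATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learner who collects labels from several sources can choose, in each round, the source that most reduces the expected posterior variance of a target predictor. In a Gaussian model, Anonymous (2026) proved that this rule asymptotically matches an oracle allocation, provided every source is sampled at a polynomial rate. We give a short, self-contained proof of that theorem for every fixed batch size. We linearize the predictor once and show, by Cauchy–Schwarz, that one batch resolves only a vanishing fraction of the variance of the remainder. The proof needs no cutoff function, tail estimate, or differentiation of a posterior mean, and it uses only that the source counts diverge. A separate argument removes the sampling assumption altogether.

## 1 INTRODUCTION

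When a predictor is assembled from models of several data sources, the value of a new label depends on how uncertain its source is and on how strongly the predictor responds to that source. Both must be judged from the data already collected. One-step lookahead does this by selecting the source with the largest *gain*, the expected decrease in posterior predictor variance after one more batch. The main result of Anonymous (2026, Theorem 3) is that this rule attains the best possible leading constant for the variance in a Gaussian model.

The difficulty is that the predictor is nonlinear in the source parameters and is not globally smooth. A source with $r$ observations contributes variance of order $1/r$, but its gain is only of order $1/r^2$. An expansion of the variance therefore does not determine the gains. The original proof replaces the predictor by a smooth truncation and controls the replacement by Gaussian tail bounds, which is where polynomial sampling enters. It then expands the variance and, separately, the updated posterior mean, with estimates uniform in the next covariate. A further argument handles batches.

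Two observations let us skip these steps. First, the rule uses only the largest gain. It is therefore enough to know each square-root gain up to an additive error $o(1/\rho)$, where $\rho$ is the *smallest* source count. Second, the square-root gain is a seminorm of the predictor, so its affine part and its Taylor remainder can be treated separately. The remainder has standard deviation $O(1/\rho)$, and one batch reveals a vanishing fraction of it. Only the affine part is left, and its gain is explicit. **Our contributions** are:

1. **A short proof of the full theorem.** We prove the lower bound, the limiting allocation, and the limiting constant for all batch sizes at once (Theorem 3). The entire proof is in Appendix A.
2. **Removal of the sampling assumption.** We show that the theorem holds with no sampling condition, so forced exploration is unnecessary (Theorem 4). The proof of Theorem 3 does not depend on this extension.

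## 2 RELATED WORK

**The original analysis.** The model and Theorem 3 are due to Anonymous (2026), whose proof is the only one we know. We keep its elementary steps and reprove them: posterior consistency, boundedness of the fit, the total-variance formula for the gain, the Cauchy–Schwarz lower bound, and the comparison of counts at a source's last selection. We replace its analytic core, namely Proposition 6, Theorem 7, and Corollary 11 of that paper.

**Myopic design.** One-step lookahead is a knowledge-gradient rule (Frazier et al., 2008), and the oracle is a square-root allocation in the sense of Neyman (1934). Ryzhov (2016) derives limiting allocations for expected improvement. Liang et al. (2017) and Mussmann (2026) analyze greedy design for linear Gaussian targets, where no nonlinear remainder arises. Mittal et al. (2025) plan labeling to reduce posterior variance. A retitled version of that preprint states first-order optimality of one-step planning when the learner chooses measurements from a compact set. We do not use that result and have not examined its proof.

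**Dependence and consistency.** Lemma 1 is an instance of the classical bound of maximal correlation by mean square contingency (see Rényi, 1959). The value of the contingency for a bivariate normal law goes back to Pearson (1904). We include a proof and claim only its application to the Taylor remainder. Theorem 4 follows the strategy of examining gains at the limiting belief (Frazier & Powell, 2011; Bect et al., 2019). The step specific to this model is to show that a neglected source keeps a positive gain.

## 3 ONE-STEP LOOKAHEAD IN THE GAUSSIAN MODEL

**Sources and beliefs.** There are $K$ independent streams of iid observations. Stream $k$ follows

$$X^k\sim N(0,\Sigma^k),\qquad Y^k=(X^k)^\top\theta^{k,\star}+\varepsilon^k,\qquad \varepsilon^k\sim N(0,(\sigma^k)^2),$$

where the noise is independent of $X^k\in\mathbb R^d$, and $\Sigma^k\succ0$ and $\sigma^k>0$ are known. The true matrix $\theta^\star=[\theta^{1,\star}\cdots\theta^{K,\star}]$ is fixed, and $P_{\theta^\star}$ is the law of the streams. The learner uses independent priors $\theta^k\sim N(\bar\theta_0^k,V_0^k)$ with $V_0^k\succ0$.

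Fix a batch size $b\ge1$. After a finite initial sample, each round selects a source and then reveals its next $b$ observations. At round $t$, let $\mu_t$ be the posterior and $r_t^k$ the number of observations from source $k$. Set

$$n_t=\sum_k r_t^k,\qquad \rho_t=\min_k r_t^k.$$

**Predictor and objective.** The target sample $(\mathbf X^{\rm tgt},\mathbf y^{\rm tgt})$ and the target covariance $\Sigma^{\rm tgt}\succ0$ are fixed throughout. For $\theta\in\mathbb R^{d\times K}$, define

$$\psi_\theta=\theta\widehat\phi(\theta),\qquad \widehat\phi(\theta)\in\arg\min_{\phi\in\mathbb R^K}\|\mathbf y^{\rm tgt}-\mathbf X^{\rm tgt}\theta\phi\|^2,\qquad g(\theta)=(\Sigma^{\rm tgt})^{1/2}\psi_\theta .$$

For a random vector $U$, write $\operatorname{Var}U=\mathbb E\|U-\mathbb EU\|^2$ and $\operatorname{sd}U=\sqrt{\operatorname{Var}U}$. Being the $L^2$ norm of the centered vector, $\operatorname{sd}$ satisfies the triangle inequality. The objective is

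$$C(\mu)=\operatorname{tr}\big(\Sigma^{\rm tgt}\operatorname{Cov}_\mu[\psi_\theta]\big)=\operatorname{Var}_\mu g(\theta).$$

**Gains.** A hypothetical batch from source $k$ is $Z=(\mathbf X,\mathbf Y)$ with $\mathbf Y=\mathbf X\theta^k+\boldsymbol\varepsilon$. Here $\theta\sim\mu_t$, the matrix $\mathbf X$ has $b$ iid $N(0,\Sigma^k)$ rows, $\boldsymbol\varepsilon\sim N(0,(\sigma^k)^2I_b)$, and these three are independent. By the law of total variance, the expected decrease in the objective is

$$\Delta_t^k:=C(\mu_t)-\mathbb E\,C\big(\mu_t(\cdot\mid Z)\big)=\operatorname{Var}\mathbb E[g(\theta)\mid Z].\tag{1}$$

**Definition 1** (One-step lookahead)**.** *In round $t$, one-step lookahead selects a source maximizing $\Delta_t^k$. Ties may be broken arbitrarily.*

**Oracle constants.** Let $J^k=\partial\psi_\theta/\partial\theta^k|_{\theta=\theta^\star}$ and $B^k=(\sigma^k)^2(\Sigma^k)^{-1}$. Put

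$$c^k=\operatorname{tr}\big[\Sigma^{\rm tgt}J^kB^k(J^k)^\top\big],\qquad \alpha^{k,\star}=\frac{\sqrt{c^k}}{\sum_j\sqrt{c^j}},\qquad c^\star=\Big(\sum_k\sqrt{c^k}\Big)^2 .$$

The two assumptions below are those of Anonymous (2026). The first ensures that every $c^k$ is defined and positive.

**Assumption 1** (Regularity)**.** We have $\operatorname{rank}\mathbf X^{\rm tgt}=d$ and $\operatorname{rank}\theta^\star=K\le d$, and no $J^k$ is zero.

**Assumption 2** (Polynomial sampling)**.** There are $a>0$ and $\gamma\in(0,1)$ such that, almost surely, $\rho_t\ge an_t^\gamma$ for all large $t$.

## 4 OPTIMALITY THROUGH A SINGLE LINEARIZATION

We first bound how much one batch can reveal about *any* function of the parameters. For a batch design $\mathbf X$ from source $k$, define

$$\kappa^k(V)=\mathbb E\det\big(I_b+(\sigma^k)^{-2}\mathbf XV\mathbf X^\top\big)-1 .$$

Since $\mathbf X$ has moments of all orders, this is a polynomial in the entries of $V$. It vanishes at $V=0$, so $\kappa^k(V)\to0$ as $V\to0$. Let $\widehat V_t^k$ denote the covariance of $\theta^k$ under $\mu_t$.

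**Lemma 1** (One batch reveals little)**.** *For a hypothetical batch $Z$ from source $k$ and any vector-valued $R=R(\theta)$ in $L^2(\mu_t)$,*

$$\operatorname{Var}\mathbb E[R\mid Z]\le\kappa^k(\widehat V_t^k)\operatorname{Var}R .$$

Applied to the Taylor remainder of $g$, the lemma lets one linearization deliver both the objective and the gains.

**Proposition 2** (Variance and square-root gains)**.** *Under Assumption 1, on almost every path with $\rho_t\to\infty$,*

$$C(\mu_t)=(1+o(1))\sum_k\frac{c^k}{r_t^k},\tag{2}$$

$$\sqrt{\Delta_t^k}=\frac{\sqrt{bc^k}}{r_t^k}+o(1/\rho_t)\qquad\text{for every }k.\tag{3}$$

For a source with $r_t^k\gg\rho_t$, the error in (3) may exceed the main term. In that regime (3) says less than the relative-error expansion of Anonymous (2026, Theorem 7). It still shows that such a source is not selected, which is all the main theorem needs.

**Theorem 3** (Optimality of one-step lookahead; Anonymous, 2026)**.** *Fix $b\ge1$. Under Assumptions 1 and 2, the following hold $P_{\theta^\star}$-almost surely.*

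*(i) For any non-anticipating policy, $\liminf_{t}n_tC(\mu_t)\ge c^\star$.*

*(ii) For one-step lookahead, $r_t^k/n_t\to\alpha^{k,\star}$ for every $k$, and $n_tC(\mu_t)\to c^\star$.*

Our proof uses Assumption 2 only through $\rho_t\to\infty$. The next result covers the remaining paths.

**Theorem 4** (No sampling assumption is needed)**.** *Fix $b\ge1$. Under Assumption 1 alone, the following hold $P_{\theta^\star}$-almost surely. If a policy selects some source only finitely often, then $C(\mu_t)$ has a positive limit. One-step lookahead selects every source infinitely often. Consequently, both parts of Theorem 3 hold without Assumption 2.*

## 5 CONCLUSION

One-step lookahead treats the fitted predictor asymptotically as if it were affine, because the remainder is small and a single batch says little about it. The proof of Theorem 3 applies unchanged to any bounded measurable predictor map that is $C^2$ near $\theta^\star$ and has nonzero source Jacobians. For the least-squares predictor, the rule also explores enough on its own.

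## A PROOFS OF THE MAIN RESULTS

We record two facts about the model, then prove Lemma 1, Proposition 2, and Theorem 3. Parameter matrices are treated as vectors with the Euclidean norm.

**The posterior.** By Gaussian conjugacy, $\mu_t=\bigotimes_kN(\widehat\theta_t^k,\widehat V_t^k)$, where

$$(\widehat V_t^k)^{-1}=(V_0^k)^{-1}+(\sigma^k)^{-2}\sum_{j\le r_t^k}X_j^k(X_j^k)^\top,\qquad 
\widehat\theta_t^k=\widehat V_t^k\Big[(V_0^k)^{-1}\bar\theta_0^k+(\sigma^k)^{-2}\sum_{j\le r_t^k}X_j^kY_j^k\Big].$$

By the strong law, the running averages of $X_j^k(X_j^k)^\top$ and $X_j^kY_j^k$ along stream $k$ tend to $\Sigma^k$ and $\Sigma^k\theta^{k,\star}$. Hence, on one probability-one event that does not depend on the policy,

$$r_t^k\to\infty\quad\Longrightarrow\quad\widehat\theta_t^k\to\theta^{k,\star}\ \text{ and }\ r_t^k\widehat V_t^k\to B^k.\tag{4}$$

Fix a path in this event. From now on, expectations concern only the posterior draw and the hypothetical batch.

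**The fit.** The vector $\mathbf X^{\rm tgt}\psi_\theta$ is an orthogonal projection of $\mathbf y^{\rm tgt}$, and $\mathbf X^{\rm tgt}$ is injective. Thus $g$ is well defined and bounded. The pseudoinverse formula $\psi_\theta=\theta(\mathbf X^{\rm tgt}\theta)^\dagger\mathbf y^{\rm tgt}$ shows that $g$ is Borel. It also shows that $g$ is rational, hence smooth, on the open set of rank-$K$ matrices, which contains $\theta^\star$.

### A.1 Proof of Lemma 1: one batch reveals little

Write $\sigma=\sigma^k$, $V=\widehat V_t^k$, and $S=I_b+\sigma^{-2}\mathbf XV\mathbf X^\top$. We may assume $\mathbb ER=0$. Since $\mathbf X$ is independent of $\theta$, it suffices to fix $\mathbf X$, prove

$$\mathbb E\big\|\mathbb E[R\mid\mathbf Y]\big\|^2\le(\det S-1)\operatorname{Var}R,$$

and then average over $\mathbf X$.

Let $\varphi$ and $p$ be the densities of $\boldsymbol\varepsilon$ and $\mathbf Y$. Given $\mathbf Y=y$, the law of $\theta$ has density $\ell_y(\theta)=\varphi(y-\mathbf X\theta^k)/p(y)$ with respect to $\mu_t$. Since $\int R\,d\mu_t=0$ and $\int\ell_y\,d\mu_t=1$, Cauchy–Schwarz gives

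$$\big\|\mathbb E[R\mid\mathbf Y=y]\big\|^2=\Big\|\int R\,(\ell_y-1)\,d\mu_t\Big\|^2\le\Big(\int\ell_y^2\,d\mu_t-1\Big)\operatorname{Var}R .$$

Here $\int\ell_y^2\,d\mu_t=\mathbb E[\varphi(\boldsymbol\varepsilon)/p(\mathbf Y)\mid\mathbf Y=y]$, so it remains to compute the mean of this ratio. The pair $(\boldsymbol\varepsilon,\mathbf Y)$ is jointly Gaussian, with $\operatorname{Cov}(\boldsymbol\varepsilon,\mathbf Y)=\sigma^2I_b$ and $\operatorname{Cov}\mathbf Y=\sigma^2S$. Hence $W=\boldsymbol\varepsilon-S^{-1}\mathbf Y$ is independent of $\mathbf Y$, and

$$\mathbb E\frac{\varphi(\boldsymbol\varepsilon)}{p(\mathbf Y)}=\mathbb E\int\varphi(W+S^{-1}y)\,dy=\det S.\qquad\square$$

### A.2 Proof of Proposition 2: variance and square-root gains

**Linearization.** Choose $\delta>0$ so that all matrices within distance $2\delta$ of $\theta^\star$ have rank $K$. There is a constant $L$ such that

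$$\|g(\theta)-g(u)-Dg(u)(\theta-u)\|\le L\|\theta-u\|^2\qquad\text{for all }\theta\text{ and all }u\text{ with }\|u-\theta^\star\|\le\delta .$$

For $\|\theta-u\|\le\delta$, this is Taylor's theorem. For $\|\theta-u\|>\delta$, the left side is at most $\big(2\delta^{-2}\sup\|g\|+\delta^{-1}\|Dg(u)\|\big)\|\theta-u\|^2$, and $Dg(u)$ is bounded over these $u$.

By (4), we may take $u=\widehat\theta_t$ for all large $t$. This gives

$$g(\theta)=A_t+R_t,\qquad A_t=g(\widehat\theta_t)+\sum_kG_t^k(\theta^k-\widehat\theta_t^k),$$

where $G_t^k$ is the $k$th block of $Dg(\widehat\theta_t)$. We have $G_t^k\to G^k:=(\Sigma^{\rm tgt})^{1/2}J^k$ and $c^k=\operatorname{tr}[G^kB^k(G^k)^\top]$. A centered Gaussian vector satisfies $\mathbb E\|\eta\|^4\le3(\mathbb E\|\eta\|^2)^2$, so (4) yields

$$\operatorname{sd}R_t\le L\big(\mathbb E\|\theta-\widehat\theta_t\|^4\big)^{1/2}\le\sqrt3\,L\sum_k\operatorname{tr}\widehat V_t^k=O(1/\rho_t).\tag{5}$$

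**The variance.** The blocks $\theta^k$ are independent, so

$$\operatorname{Var}A_t=\sum_k\operatorname{tr}\big[G_t^k\widehat V_t^k(G_t^k)^\top\big]=\sum_k\frac{c^k+o(1)}{r_t^k}.$$

Every $c^k$ is positive, so $\operatorname{sd}A_t$ has exact order $\rho_t^{-1/2}$. By (5), $\operatorname{sd}R_t=o(\operatorname{sd}A_t)$, and the triangle inequality gives (2).

**The gains.** Fix $k$, put $r=r_t^k$, and take $\sigma,V,S$ as in Section A.1. Observing $Z$ moves only the $k$th block of the posterior mean, by

$$\sigma^{-2}V\mathbf X^\top S^{-1}(\mathbf Y-\mathbf X\widehat\theta_t^k).$$

Given $\mathbf X$, this increment is centered with covariance $\sigma^{-2}V\mathbf X^\top S^{-1}\mathbf XV$. Since $V\to0$ and $0\prec S^{-1}\preceq I_b$, dominated convergence gives $\mathbb E[\mathbf X^\top S^{-1}\mathbf X]\to b\Sigma^k$. Using $rV\to B^k$ and $\sigma^{-2}B^k\Sigma^kB^k=B^k$, we obtain

$$r^2\operatorname{Var}\mathbb E[A_t\mid Z]=\sigma^{-2}\operatorname{tr}\Big[G_t^k\,(rV)\,\mathbb E[\mathbf X^\top S^{-1}\mathbf X]\,(rV)\,(G_t^k)^\top\Big]\longrightarrow bc^k .$$

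By (1), the triangle inequality, Lemma 1, and (5),

$$\Big|\sqrt{\Delta_t^k}-\operatorname{sd}\mathbb E[A_t\mid Z]\Big|\le\operatorname{sd}\mathbb E[R_t\mid Z]\le\sqrt{\kappa^k(V)}\,\operatorname{sd}R_t=o(1/\rho_t).$$

Since $r\ge\rho_t$, the last two displays prove (3). $\square$

### A.3 Proof of Theorem 3: the oracle allocation

Assumption 2 gives $\rho_t\to\infty$, so Proposition 2 applies. By Cauchy–Schwarz, $n_t\sum_kc^k/r_t^k\ge c^\star$. Together with (2), this proves (i).

For (ii), set $z_t^k=r_t^k/\sqrt{c^k}$ and $z_t=\min_kz_t^k$. The sequence $z_t$ is nondecreasing and has the same order as $\rho_t$. Thus (3) reads

$$z_t\sqrt{\Delta_t^k/b}=z_t/z_t^k+o(1).$$

The selected source $k_t$ maximizes the left side, and $\max_kz_t/z_t^k=1$. Hence $z_t^{k_t}/z_t\to1$.

Fix $k$, and let $s=s(t)$ be the last round before $t$ in which $k$ was selected. Since $r_t^k\to\infty$, this round exists for large $t$, and $s\to\infty$. Therefore

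$$z_t\le z_t^k=z_s^{k_s}+b/\sqrt{c^k}=(1+o(1))z_s\le(1+o(1))z_t .$$

So $r_t^k\sim\sqrt{c^k}\,z_t$ for every $k$, which gives $r_t^k/n_t\to\alpha^{k,\star}$. Finally, (2) gives $n_tC(\mu_t)\to\sum_kc^k/\alpha^{k,\star}=c^\star$. $\square$

## B PROOF OF THEOREM 4: REMOVING THE SAMPLING ASSUMPTION

Fix a path on which (4) holds and some source $k$ is selected only finitely often. We show that neither the variance nor the gain of source $k$ tends to zero.

**The variance stays positive.** By (4), $\mu_t$ converges weakly to a product measure $\mu_\infty$. Its $j$th factor is a point mass at $\theta^{j,\star}$ if $r_t^j\to\infty$, and a nondegenerate Gaussian otherwise. Thus $\mu_\infty$ has a positive density on an affine space $M$ that contains $\theta^\star$ and in which $\theta^k$ varies freely.

The polynomial $\det(\theta^\top\theta)$ is nonzero at $\theta^\star$, hence almost everywhere on $M$. So $g$ is continuous at $\mu_\infty$-almost every point. Weak convergence implies convergence of the integrals of bounded Borel functions with this property. In particular, $C(\mu_t)\to C(\mu_\infty)$. If this limit were zero, $g$ would be constant on $M$ near $\theta^\star$, forcing $J^k=0$. Hence $C(\mu_\infty)>0$.

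**Source $k$ remains informative.** We claim that $\mathbb E_{\mu_\infty}[\psi_\theta\mid\theta^k]$ is not almost surely constant. Let $\beta$ be the least-squares coefficient of $\mathbf y^{\rm tgt}$ on $\mathbf X^{\rm tgt}$, and define $\langle u,v\rangle_*=(\mathbf X^{\rm tgt}u)^\top\mathbf X^{\rm tgt}v$. In this inner product, $\psi_\theta$ is the orthogonal projection of $\beta$ onto the column span of $\theta$. That span contains $\theta^k$, so

$$q(\theta):=\langle\beta,\beta-\psi_\theta\rangle_*=\|\beta-\psi_\theta\|_*^2\le\|\beta-\theta^k\|_*^2 .$$

The first expression for $q$ is affine in $\psi_\theta$. If the claim failed, we would therefore have

$$\mathbb E_{\mu_\infty}q=\mathbb E_{\mu_\infty}[q\mid\theta^k]\le\|\beta-\theta^k\|_*^2\qquad\text{almost surely}.$$

Since $\theta^k$ has full support, this forces $\mathbb E_{\mu_\infty}q=0$. Then $\psi_\theta=\beta$ almost surely, contradicting $C(\mu_\infty)>0$.

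**Its gain stays positive.** For $t\le\infty$, define

$$f_t(x)=\mathbb E_{\mu_t}\big[(g(\theta)-\mathbb E_{\mu_t}g)\,e^{ix^\top\theta^k}\big].$$

As above, weak convergence gives $f_t\to f_\infty$ pointwise. The function $f_\infty$ is the Fourier transform of $u\mapsto\mathbb E_{\mu_\infty}[g\mid\theta^k=u]-\mathbb E_{\mu_\infty}g$ multiplied by the density of $\theta^k$. It is continuous, and by the claim and uniqueness of Fourier transforms it is not identically zero.

Let $(X_1,Y_1)$ be the first observation in a hypothetical batch $Z$ from source $k$, and put $N_t=\mathbb E[g(\theta)\mid Z]-\mathbb E_{\mu_t}g$. The tower property and independence of the noise give

$$\mathbb E[N_te^{iY_1}\mid X_1]=e^{-(\sigma^k)^2/2}f_t(X_1).$$

By (1), $\Delta_t^k=\mathbb E\|N_t\|^2$. Jensen's inequality, Fatou's lemma, and the full support of $X_1$ now yield

$$\liminf_t\Delta_t^k\ge e^{-(\sigma^k)^2}\,\mathbb E\|f_\infty(X_1)\|^2>0 .$$

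**Conclusion.** Some source $j$ is selected infinitely often, so $\widehat V_t^j\to0$ by (4). Lemma 1, applied to the bounded function $g$, gives $\Delta_t^j\to0$. Hence $\Delta_t^j<\Delta_t^k$ for all large $t$, although $j$ keeps being selected. This cannot happen under one-step lookahead. That policy therefore has $\rho_t\to\infty$, and Section A.3 gives part (ii) of Theorem 3.

For an arbitrary policy, either $\rho_t\to\infty$ and Section A.3 gives part (i), or $C(\mu_t)$ has a positive limit and $n_tC(\mu_t)\to\infty$. $\square$
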